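# Optimal estimation of trend loadings in matrix-valued time series with common stochastic trends and stationary factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large $p_1\times p_2$ matrix-valued time series, observed over $T$ periods and driven by common stochastic trends and common stationary factors. For the row loading space of the trends, Chen, Giannerini, Goracci and Trapani (2025) obtain the rate $p_2^{-1/2}T^{-1}+T^{-2}+p_1^{-1/2}T^{-3/2}$. We construct an estimator with rate $p_2^{-1/2}T^{-1}$, whatever the relative sizes of $p_1$, $p_2$ and $T$, when the idiosyncratic errors are covariance stationary with unknown weak serial and cross-sectional dependence. Without stationarity, the single term $p_1^{-1}T^{-3/2}$ is added. Both rates are matched by minimax lower bounds. Under stationarity, one further step gives an estimator that is equivalent to infeasible least squares, has mixed normal rows, and attains the optimal constant under Gaussian white noise. The stationary factors may be correlated with the trends and may share their row loadings, and their number need not be known.

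## 1. Introduction

This paper concerns the estimation of the trend loadings in the matrix factor model

$$X_t=R_1F_{1,t}C_1'+R_0F_{0,t}C_0'+R_1N_t+E_t,\qquad 1\le t\le T, \tag{1}$$

$$F_{1,t}=F_{1,t-1}+\varepsilon_t,\qquad F_{1,0}=0. \tag{2}$$

Here $X_t$ is $p_1\times p_2$, $F_{j,t}$ is $h_{R_j}\times h_{C_j}$, the sequences $\varepsilon_t$ and $F_{0,t}$ are stationary, and $E_t$ is idiosyncratic. With $N_t=0$, this is the model of Chen, Giannerini, Goracci and Trapani (2025), henceforth CGGT. We state results for $R_1$. Those for $C_1$ follow by transposing the model and the assumptions.

### Earlier work on matrix factor models

Stationary matrix factor models were studied by Wang, Liu and Chen (2019) and Chen and Fan (2023). Projection refinements are due to Yu et al. (2022) and Han et al. (2024). Gao and Tsay (2023) and Chang et al. (2026) use projections to remove strong nuisance components when the noise is serially uncorrelated. For integrated factors, Bai (2004) gives the theory in the vector case. Li, Yan and Yao (2025) and Jiang, Li and Gao (2026) analyse principal component estimators for a single nonstationary factor matrix.

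The closest work is CGGT, whose Theorem 4 gives the best rate we know of for a model with both factor structures. In terms of the subspace distance $d$ defined below, their "anti-projection" estimator has error

$$O_P\left(\frac1{p_2^{1/2}T}+\frac1{T^2}+\frac1{p_1^{1/2}T^{3/2}}\right). \tag{3}$$

The first term is the *oracle rate*, which least squares would attain if all other loadings and all factors were known. It dominates (3) only if $p_2=O(T\min\{p_1,T\})$. CGGT do not study optimality. They leave open the limiting distributions, and the case of stationary components that depend on the trends.

### The loading spaces in (1)

A regression of $X_t$ on the trends picks up the stationary factors with coefficients of order $1/T$. To improve on that order, one needs a combination of the columns of $X_t$ which cancels $C_0$ but not $C_1$. What matters is therefore that part of $C_1$ lies outside the span of $C_0$. The two row spaces need not be separated.

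The optional term $R_1N_t$ is a "one-way" stationary component. In their concluding section, CGGT show that such a term arises from an error correction model, and that it is correlated with the trends. We allow for both features.

### The estimation strategy

The last two terms in (3) have different origins. One comes from projecting the errors onto a direction estimated from the same errors. Sample splitting removes terms of this kind under serial independence (see Chen and Lam, 2024), but not under general serial correlation. We pair each observation with a lagged one, so that the two projection biases cancel exactly under stationarity. This adapts the covariance differencing idea from array processing (Paulraj and Kailath, 1986; Prasad et al., 1988).

The other term comes from estimating the stationary component, which we avoid doing. We downweight the column combinations along which the residuals are large, and tighten the weights gradually. The weights are in the spirit of generalised principal components (Choi, 2012; He et al., 2024). The decreasing regularisation follows iteratively reweighted least squares (Fornasier, Rauhut and Ward, 2011).

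We make three contributions. First, we obtain the rate

$$O_P\left(\frac1{p_2^{1/2}T}+\frac{\nu}{p_1T^{3/2}}\right), \tag{4}$$

where $\nu=0$ for covariance stationary errors and $\nu\le1$ always. Second, we show that both terms are necessary, and that some separation of the column spaces is necessary too. Third, we derive an efficient estimator and its limiting distribution.

Section 2 contains the assumptions. Section 3.1 gives the lower bounds, Section 3.2 gives the estimators, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $p=p_1p_2$ and $m=\min\{p_1,p_2,T\}$. Limits are taken along arbitrary sequences with $m\to\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $c,C$ are generic positive constants. The projector onto the orthogonal complement of the columns of $A$ is $A_\perp$. For matrices of equal rank, $d(A,B)=2^{-1/2}\|A_\perp-B_\perp\|_F$. If $\hat R'\hat R=p_1I$, then $\min_H\|\hat R-R_1H\|_F=p_1^{1/2}d(\hat R,R_1)$, which links $d$ to the loss in CGGT.

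## 2. Model and assumptions

The four ranks are fixed and positive, the loadings are nonrandom, and $c_0$ is a fixed constant. Let $\mathcal F$ be the $\sigma$-field generated by all the $\varepsilon_t$, $F_{0,t}$ and $N_t$. Set
$$\ell=\lceil\log T\rceil,\qquad \mathcal T=\{\ell+2,\dots,T\},\qquad n=|\mathcal T|.$$
A *Bernoulli shift* is a sequence $\phi(\eta_t,\eta_{t-1},\dots)$ with $\phi$ measurable and $\eta_t$ i.i.d.

**Assumption 1.** (i) $z_t=(\operatorname{vec}\varepsilon_t,\operatorname{vec}F_{0,t})$ is a centred, square integrable Bernoulli shift whose law does not depend on $(p_1,p_2,T)$. (ii) $T^{-1/2}F_{1,\lfloor Ts\rfloor}$ converges weakly on $[0,1]$ to a Brownian motion $B(s)$, with $\mathbb EB(1)B(1)'$ and $\mathbb EB(1)'B(1)$ positive definite. (iii) $\sum_{t\in\mathcal T}F_{1,t-a}\otimes F_{0,t-b}=O_P(T)$ for $a,b\in\{0,\ell\}$.

For centred factors, this follows from Assumptions 1, 2 and 5 of CGGT. Part (ii) is then given by Theorem A.1 of Aue et al. (2009). In part (iii), independence and summable autocovariances make the second moment $O(T^2)$.

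Independence is not needed, however. Each entry of the sum in (iii) is a bilinear form with at most $T^2$ unit coefficients. It has mean $O(T)$ and variance $O(T^2)$ whenever the second and fourth cumulants of $z_t$ are absolutely summable.

**Assumption 2.** (i) The eigenvalues of $R_j'R_j/p_1$ and $C_j'C_j/p_2$, $j=0,1$, lie in $[1/c_0,c_0]$. (ii) $\mathbb E\Phi_t'\Phi_t\succeq I/c_0$, where $\Phi_t=p_1^{-1/2}[R_1\varepsilon_t,\ R_0\Delta F_{0,t}]$.

Part (i) says that the factors are strong. Given (i), part (ii) holds under the conditions of CGGT, which make $\mathbb E\Phi_t'\Phi_t$ block diagonal. For a vector $a\ne0$, $\varepsilon_ta=0$ would contradict Assumption 1(ii). Also, $\Delta F_{0,t}a=0$ would force $F_{0,t}a=0$ by ergodicity, which CGGT exclude.

Let $e$ be the vector of all entries of $E_1,\dots,E_T$. Let $\Gamma$ be the $Tp_1\times Tp_1$ matrix with blocks $\Gamma_{ts}=p_2^{-1}\mathbb E(E_tE_s'\mid\mathcal F)$.

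**Assumption 3.** (i) $\mathbb E(e\mid\mathcal F)=0$ and $\|\operatorname{Cov}(e\mid\mathcal F)\|\le c_0$. (ii) $\operatorname{Var}(e'Ae\mid\mathcal F)\le c_0\|A\|_F^2$ for every matrix $A$. (iii) For a given $\nu\in[0,1]$, $\Gamma$ is within $c_0\nu$, in operator norm, of a block Toeplitz matrix.

Part (iii) always holds with $\nu=1$. It holds with $\nu=0$ if the errors are covariance stationary given $\mathcal F$.

Parts (i) and (ii) hold for centred errors independent of $\mathcal F$ whose covariances and fourth cumulants are absolutely summable over rows, columns and time jointly. They replace Assumptions 3 and 5 of CGGT, and the two sets of conditions are not nested. We need neither absolute summability nor independence, whereas CGGT bound only selected partial sums of moments.

**Assumption 4.** $\sum_{t=1}^T\|N_t\|_F^2=O_P(p_2T)$ and $\|\sum_{t=1}^TN_t'N_t\|=O_P(p_2Tm^{-1/2})$.

This holds if $N_t$ satisfies the unconditional version of Assumption 3(i)–(ii). Its dependence on the factors is unrestricted.

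**Assumption 5.** Either (a) $p_2^{-1}\mathbb E[B(1)C_1'C_{0,\perp}C_1B(1)']\succeq I/c_0$, or (b) $R_{1,\perp}R_0=0$.

Condition (a) holds if all principal angles between $C_0$ and $C_1$ are bounded away from zero. If $\operatorname{vec}B(1)$ has a nonsingular covariance, it requires only that
$$\theta=p_2^{-1/2}\|C_{0,\perp}C_1\|$$
be bounded away from zero. Unlike Assumption 4(ii) of CGGT, it places no condition on the row spaces.

## 3. Estimation

We first establish what cannot be achieved, and then construct estimators that reach those limits.

### 3.1. Preliminary theory: lower bounds

By the *Gaussian benchmark* we mean (1)–(2) under Assumption 2(i), with $N_t=0$ and with all entries of $\varepsilon_t$, $F_{0,t}$ and $E_t$ i.i.d. $N(0,1)$. Define
$$\mathcal I=\sum_{t=1}^TF_{1,t}C_1'C_1F_{1,t}'.$$
Its eigenvalues are of exact order $p_2T^2$ in probability. Let $\mathcal C_\nu$ be the class of models satisfying Assumptions 1–5 with $c_0=5$, all ranks equal to one, $N_t=0$, and factors distributed as in the benchmark. Infima below are over all estimators.

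**Theorem 1.**

*(i) In the benchmark, fix $R_0$, $C_0$, $C_1$, and $R_1^\circ$ with $R_1^{\circ\prime}R_1^\circ=p_1I$. For every $\epsilon>0$,*
$$\inf_{\hat R}\ \sup_{\|R_1-R_1^\circ\|_F\le p_1^{1/2}T^{-1/4}}\mathbb P\left\{d^2(\hat R,R_1)\ge(1-\epsilon)\operatorname{tr}\mathcal I^{-1}\right\}\to1 .$$

*(ii) For any sequence $\nu\in(0,1]$,*
$$\liminf\ \inf_{\hat R}\sup_{\mathcal C_\nu}\mathbb P\left\{d(\hat R,R_1)\ge\frac{\nu}{180\,p_1T^{3/2}}\right\}\ge\frac25 .$$

*(iii) In the benchmark, suppose that $\|R_{1,\perp}R_0\|\ge p_1^{1/2}/c_0$. There is a matrix $A$ with $\|A\|\le1/T$ such that every estimator has error at least*
$$\frac{c}{T(1+\theta p^{1/2})}$$
*with probability at least $2/5$, under one of the two loading matrices $R_1$ and $R_1+R_0A$.*

Parts (i) and (ii) give the two terms in (4). Part (iii) rules out the oracle rate when $\theta=o(p_1^{-1/2})$, and any improvement on $1/T$ when $\theta=0$.

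Part (iii) also clarifies the scope of (3). Take $R_0'R_1=0$ and $h_{C_0}=2$, and let $C_1$ be the first column of $C_0$. Then $R_0'R_{1,\perp}\neq0$ and $C_0'C_{1,\perp}\ne0$, as CGGT require, but $\theta=0$. Their condition must therefore be read as including a quantitative separation of the column spaces.

### 3.2. Inferential theory based on reweighted projections

We identify a sequence of matrices $M=(M_t)_{t\in\mathcal T}$ with the tall matrix whose row blocks are $n^{-1/2}M_t$. Thus $M'M=n^{-1}\sum_tM_t'M_t$, and $\|M\|$ and $\|M\|_F$ refer to the tall matrix. We write $AMB$ for the sequence $(AM_tB)$, and
$$\langle M,M^\dagger\rangle=n^{-1}\sum_{t\in\mathcal T}M_tM_t^{\dagger\prime}.$$

#### 3.2.1. The paired projection

Let $Y_t=p^{-1/2}X_t$, and define
$$D_t=[\Delta Y_t,\ \Delta Y_{t-\ell}],\qquad S=D'D,\qquad \mathcal Y_t=[Y_t,\ -Y_{t-\ell}],\qquad Z_t=\mathcal Y_tS .$$
Multiplication by $S$ averages the errors across columns, as a projection onto estimated loadings would. The minus sign removes the resulting bias. Indeed, the part of $\mathcal Y_tD_s'$ that is quadratic in the errors is proportional to
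$$E_t\Delta E_s'-E_{t-\ell}\Delta E_{s-\ell}',$$
which has mean zero under stationarity, whatever the autocovariances.

#### 3.2.2. Rate-optimal estimation of $R_1$

Given a $p_1\times h_{R_1}$ matrix $\bar U$ with orthonormal columns, form the fitted factors $\hat A=\bar U'Z$ and the residuals $\hat Q=\bar U_\perp Z$. For a $p_1\times p_1$ matrix $\Pi$ and $\lambda>0$, define a weight and a weighted regression coefficient by

$$W(\Pi,\lambda)=\left\{I+\lambda^{-2}(\Pi\hat Q)'(\Pi\hat Q)\right\}^{-1},\qquad
\mathcal R(W)=\langle ZW,\hat A\rangle\langle\hat AW,\hat A\rangle^{-1}. \tag{5}$$

Put
$$\tau=\frac1{p_2^{1/2}}+\frac{\nu}{p_1T^{1/2}},\qquad j^*=\lceil\log_2(1/\tau)\rceil .$$
The estimator is computed as follows.

1. Let $\bar U_0$ contain the leading $h_{R_1}$ eigenvectors of $\sum_{t=1}^TY_tY_t'$. This is the flattened estimator of CGGT.
2. For $j=0,\dots,j^*$, compute $\mathcal R(W(I,2^{-j}))$ with $\bar U=\bar U_j$, and let $\bar U_{j+1}$ be an orthonormal basis of its columns.
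3. Set $\tilde U=\bar U_{j^*+1}$ and $\tilde R_1=p_1^{1/2}\tilde U$.

The only inputs are $h_{R_1}$ and $\nu$. The required inverses exist with probability tending to one. The following is our main result.

**Theorem 2.** *Under Assumptions 1–5,*
$$d(\tilde R_1,R_1)=O_P\left(\frac1{p_2^{1/2}T}+\frac\nu{p_1T^{3/2}}\right).$$
*In particular, if $\nu=0$, then $\min_H\|\tilde R_1-R_1H\|_F=O_P(p_1^{1/2}p_2^{-1/2}T^{-1})$, with no restriction linking $p_1$, $p_2$ and $T$.*

The theorem holds along every sequence of models in $\mathcal C_\nu$, and hence uniformly over that class. By Theorem 1, (4) is the minimax rate there. Even with $\nu=1$, the term $T^{-2}$ in (3) disappears and the last term is divided by $p_1^{1/2}$.

#### 3.2.3. Efficient estimation and the limiting distribution

Cancelling the stationary factors discards part of the signal. This is needed only in the few row directions that those factors affect, so in the other directions we use all of $C_1$.

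Take $\bar U=\tilde U$ in (5). Let $\hat V$ contain the leading $h_{C_1}$ eigenvectors of $\sum_{t=1}^TY_t'Y_t$. Put $\iota=1/\log m$, $\lambda=\iota\tau$, and
$$\hat\Sigma=\langle\hat Q,\hat Q\rangle,\qquad \Pi=\hat\Sigma(\hat\Sigma+\lambda^2I)^{-1},\qquad \hat h=(S+\iota I)^{-1}\binom{\hat V}{0}.$$
The final estimator is

$$\check R_1=p_1^{1/2}\left\{\Pi\,\mathcal R(W(\Pi,\lambda))+(I-\Pi)\,\mathcal R(\hat h\hat h')\right\}. \tag{6}$$

We compare it with
$$R_1^{\rm or}=R_1+\sum_{t=1}^TE_tC_1F_{1,t}'\,\mathcal I^{-1}.$$
This is the least squares estimator that knows $F_{1,t}$, $C_1$ and both stationary components.

**Theorem 3.** *Let Assumptions 1–5 hold with $\nu^2p_2=O(p_1T^{1/2})$, which is no restriction if $\nu=0$. Put $\check H=\tilde R_1'R_1/p_1$. Then $\check H$ and $\check H^{-1}$ are $O_P(1)$, and the following hold.*

*(i) $\|\check R_1\check H-R_1^{\rm or}\|_F=o_P(p_1^{1/2}p_2^{-1/2}T^{-1})$.*

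*(ii) Let $P$ be the projector onto the span of $[R_1,R_0]$. If $P_{ii}=O(1/p_1)$, then row $i$ of $\check R_1\check H-R_1^{\rm or}$ is $o_P(p_2^{-1/2}T^{-1})$.*

*(iii) In the Gaussian benchmark with $R_1'R_1/p_1\to I$, $d^2(\check R_1,R_1)/\operatorname{tr}\mathcal I^{-1}\to1$ in probability.*

Part (iii) attains the bound of Theorem 1(i), including its constant. To first order, there is no cost to not knowing the trends, their column loadings or the stationary factors.

**Corollary.** *In Theorem 3(ii), suppose also that the errors are independent of $\mathcal F$ and that $C_1'C_1/p_2\to\Sigma_C$. Let $e_{i\cdot,t}'$ be row $i$ of $E_t$. Suppose that the finite-dimensional distributions of $(p_2T)^{-1/2}\sum_{t\le Ts}C_1'e_{i\cdot,t}$ converge to those of a Brownian motion $B_i$. Then*
$$p_2^{1/2}T\,(\check R_1\check H-R_1)_{i\cdot}'\ \Rightarrow\ \left(\int_0^1B\Sigma_CB'\,ds\right)^{-1}\int_0^1B\,dB_i ,$$
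*where $B_i$ is independent of $B$.*

The limit is centred mixed normal, even when $F_{0,t}$ and $N_t$ are correlated with the trends.

## 4. Conclusions

Under covariance stationary errors, the loadings of the trends can be estimated at the oracle rate, and with the oracle limiting distribution, for all relative sizes of $p_1$, $p_2$ and $T$. Nonstationary errors add one term, of minimax order $\nu p_1^{-1}T^{-3/2}$.

Some questions remain. We have not determined the sharp rate when $\theta$ tends to zero. The lower bound for the second term in (4) uses errors whose covariance depends on the factors, so that term may be smaller under independence. The term $R_1N_t$ covers the error correction form only when $E_t$ has mean zero given the factors. Finally, our tuning sequences are justified asymptotically, and we have not studied their finite-sample calibration.

## Appendix A. Technical lemmas

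Assumptions 1–5 are in force throughout this appendix, and $\zeta=m^{-1/4}$. Let $M_R=(R_1'R_1/p_1)^{1/2}$ and $M_C=(C_1'C_1/p_2)^{1/2}$. Put
$$U=p_1^{-1/2}R_1M_R^{-1},\qquad V=p_2^{-1/2}C_1M_C^{-1},\qquad F_t=M_RF_{1,t}M_C,$$
and define $U_0,V_0,G_t$ in the same way from $R_0,C_0,F_{0,t}$. Then $U,V,U_0,V_0$ have orthonormal columns, and
$$Y_t=UF_tV'+U_0G_tV_0'+p^{-1/2}R_1N_t+p^{-1/2}E_t .$$
Decompose accordingly
$$\mathcal Y=\mathcal Y^F+\mathcal Y^G+\mathcal Y^N+\mathcal E,\qquad D=D^F+D^G+D^N+D^E.$$
Assumption 4 gives $\|\mathcal Y^N\|+\|D^N\|=O_P(\zeta)$. The matrix $S_0=(D^F+D^G)'(D^F+D^G)$ is $\mathcal F$-measurable and has bounded rank.

Let $\mathbb V=I_2\otimes V$ and $\mathbb V_0=I_2\otimes V_0$. Set $b=V_{0,\perp}V$ under Assumption 5(a), and $b=V$ otherwise. Put $\Theta=V'b$.

The operator $\mathcal P$ replaces each entry of a sequence by its least squares fit, over $t\in\mathcal T$, on the entries of $(F_t,F_{t-\ell},G_t,G_{t-\ell})$. The operator $\mathcal P_G$ uses only $(G_t,G_{t-\ell})$. Both are $\mathcal F$-measurable projectors of bounded rank on $\mathbb R^n$. They commute with left and right multiplication, and are self-adjoint for $\langle\cdot,\cdot\rangle$. Define the norms
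$$\|M\|_\diamond=\|M\|_F+T^{1/2}\|\mathcal PM\|_F,\qquad \|M\|_{\rm row}=\|\langle M,M\rangle\|^{1/2}\le\|M\|_F .$$
They satisfy $\|AMB\|_\diamond\le\|A\|\|B\|\|M\|_\diamond$ and $\|\langle M,M^\dagger\rangle\|_F\le\|M\|_F\|M^\dagger\|_{\rm row}$.

**Lemma A.1.**

*(i) $\|\mathcal Y^F\|_F=O_P(T^{1/2})$. The Frobenius norms of $\mathcal P_G\mathcal Y^F$, of the other three parts of $\mathcal Y$, and of the four parts of $D$ are $O_P(1)$.*

*(ii) The inverses of $\langle F\Theta,F\Theta\rangle$, $\langle F,F\rangle$ and $F'F$ are $O_P(1/T)$.*

*(iii) With probability tending to one, $S_0\succeq c(\mathbb V\mathbb V'+\mathbb V_0\mathbb V_0')$.*

*(iv) $d(\bar U_0,U)+d(\hat V,V)=O_P(T^{-1/2})$.*

*Proof.* The sample autocovariances of $z_t$ converge at fixed lags, by ergodicity. At lags $\ell-1,\ell,\ell+1$ they tend to zero in probability. To see this, approximate $z_t$ within $\epsilon$ in $L^2$ by a bounded centred function of $\eta_t,\dots,\eta_{t-q}$. This changes each sample autocovariance by $O(\epsilon)$ in $L^1$. For the approximation, sample autocovariances at lags above $q$ have mean zero and variance $O(1/n)$, uniformly in the lag.

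(i) Only the bound on $\mathcal P_G\mathcal Y^F$ is not immediate from the assumptions. Choose a linear transform $g_t$ of $\operatorname{vec}F_{0,t}$ with identity covariance, whose entries almost surely span those of $F_{0,t}$. The sample second moment matrix of $(g_t,g_{t-\ell})$ tends to $I$. Its sample cross moments with $F_t$ and $F_{t-\ell}$ are $O_P(1)$, by Assumption 1(iii). The bound follows.

(ii) It suffices to consider subsequences along which $M_R$, $M_C$ and $\Theta$ converge, and we use the same symbols for the limits. With $\tilde B=M_RBM_C$,
$$T^{-1}\langle F\Theta,F\Theta\rangle\Rightarrow\int_0^1\tilde B\Theta^2\tilde B'\,ds .$$
If this limit has a null vector $a$, then $a'\tilde B(s)\Theta=0$ for all $s$. Thus $a$ is a null vector of the matrix quadratic variation of $\tilde B\Theta$, which equals $\mathbb E\tilde B(1)\Theta^2\tilde B(1)'$ almost surely. That matrix has the same kernel as $\mathbb E\tilde B(1)\Theta\tilde B(1)'$, which is positive definite by Assumption 5(a) or, if $\Theta=I$, by Assumption 1(ii). The limit is therefore almost surely invertible. The other two claims follow by taking $\Theta=I$ and by transposition.

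(iii) We have $D_t^F+D_t^G=p_2^{-1/2}[\Phi_t,\Phi_{t-\ell}](I_2\otimes[C_1,C_0])'$. The sample second moment matrix of $[\Phi_t,\Phi_{t-\ell}]$ is $I_2\otimes\mathbb E\Phi_t'\Phi_t+o_P(1)$. Now apply Assumption 2.

(iv) Since $\bar U_0$ minimises $\sum_t\|\bar U_\perp Y_t\|_F^2$,
$$d^2(\bar U_0,U)\,\lambda_{\min}\Big(\sum_tF_tF_t'\Big)\le\sum_t\|\bar U_{0,\perp}UF_t\|_F^2\le4\sum_t\|Y_t-UF_tV'\|_F^2=O_P(T).$$
Use (ii). The argument for $\hat V$ is the same. ∎

The next lemma shows that $S$ acts on the errors almost as the error-free matrix $S_0$ does.

**Lemma A.2.** *Let $J$ be a nonrandom matrix with $p_1$ columns, and put $\sigma_J=p^{-1/2}\|J\|_F$. Then:*

*(i) $\|S-S_0\|=O_P(\zeta)$;*

*(ii) $\|J\mathcal EA\|_\diamond=O_P(\sigma_J\|A\|_F)$ for any $\mathcal F$-measurable matrix $A$;*

*(iii) $\|J\mathcal E(S-S_0)\|_\diamond=O_P(\zeta\sigma_J+\|J\|\nu p_1^{-1}T^{-1/2})$;*

*(iv) $\|\mathcal ES_0\|_{\rm row}=O_P(\zeta p_2^{-1/2})$.*

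*Proof.* Let $\mathbf E$ be the $Tp_1\times p_2$ matrix stacking $E_1,\dots,E_T$. For vectors $x,y$, the quadratic form $x'\mathbf E\mathbf E'y$ in $e$ has a coefficient matrix of squared Frobenius norm $p_2\|x\|^2\|y\|^2$. Applying Assumption 3 entry by entry gives, for $\mathcal F$-measurable $A_1,A_2$,

$$\begin{aligned}\mathbb E(\|A_1\mathbf EA_2\|_F^2\mid\mathcal F)&\le c_0\|A_1\|_F^2\|A_2\|_F^2,\\ \mathbb E(\|A_1(\mathbf E\mathbf E'-p_2\Gamma)A_2\|_F^2\mid\mathcal F)&\le c_0p_2\|A_1\|_F^2\|A_2\|_F^2 .\end{aligned} \tag{A.1}$$

Let $L_a$ select the row blocks $t-a$, $t\in\mathcal T$. As tall matrices,
$$\mathcal E=(np)^{-1/2}[L_0\mathbf E,\,-L_\ell\mathbf E],\qquad D^E=(np)^{-1/2}[(L_0-L_1)\mathbf E,\,(L_\ell-L_{\ell+1})\mathbf E].$$

(i) Since $\|\Gamma\|\le c_0$, (A.1) gives $\|\mathbf E\mathbf E'\|=O_P(p_2+p_1Tp_2^{1/2})$. Hence $\|D^E\|^2=O_P((p_1T)^{-1}+p_2^{-1/2})=O_P(\zeta^2)$. Combine this with $\|D^N\|=O_P(\zeta)$ and Lemma A.1(i).

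(ii) Let $\mathbf J$ be $I_n\otimes J$ or $T^{1/2}\mathcal P\otimes J$, acting on tall matrices. These two choices give the two terms of the $\diamond$-norm. In both cases
$$\|\mathbf J\|_F\le Cn^{1/2}\|J\|_F,\qquad \|\mathbf J\|\le T^{1/2}\|J\|.$$
The first bound in (A.1) proves the claim.

(iii) We have $\mathcal ED^{E\prime}=(np)^{-1}\nabla(\mathbf E\mathbf E')$, where
$$\nabla(A)=L_0A(L_0-L_1)'-L_\ell A(L_\ell-L_{\ell+1})'.$$
The map $\nabla$ annihilates block Toeplitz matrices, and $\|\nabla(A)\|\le4\|A\|$. Write $\mathcal ED^{E\prime}=\Xi_0+\Xi$, with $\Xi_0=(np_1)^{-1}\nabla(\Gamma)$. Assumption 3(iii) and (A.1) give, for $\mathcal F$-measurable $A$,
$$\|\Xi_0\|\le\frac{4c_0\nu}{np_1},\qquad \|\mathbf J\Xi A\|_F=O_P\left(\frac{\sigma_J\|A\|_F}{(np_1)^{1/2}}\right).$$
Taking $A=I_{np_1}$ gives $\|\mathbf J\Xi\|_F=O_P(\sigma_J)$.

The matrix $\bar D=D-D^E$ is $\mathcal F$-measurable. It satisfies $\|\bar D'\bar D-S_0\|_F=O_P(\zeta)$, because $\|D^N\|=O_P(\zeta)$ and the parts of $D$ have bounded Frobenius norms. Now
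$$\mathcal E(S-S_0)=\mathcal E(\bar D'\bar D-S_0)+(\mathcal E\bar D')D^E+\Xi\bar D+\Xi D^E+\Xi_0D .$$
After multiplication by $\mathbf J$, the first four terms are $O_P(\zeta\sigma_J)$ in Frobenius norm. For the second and fourth, this follows by factoring out $\|D^E\|$. The last term is at most $\|\mathbf J\|\|\Xi_0\|\|D\|_F$, which gives the remaining part of the bound.

(iv) Let $q$ be an $\mathcal F$-measurable unit vector. By Assumption 3, the conditional mean of $\langle\mathcal Eq,\mathcal Eq\rangle$ has norm at most $C/p$. Each of its $p_1^2$ entries has conditional variance at most $C/(np^2)$. Hence
$$\|\mathcal Eq\|_{\rm row}^2=O_P(p^{-1}+p_2^{-1}n^{-1/2})=O_P(\zeta^2/p_2).$$
Sum over the boundedly many eigenvectors of $S_0$ with nonzero eigenvalue. ∎

Write
$$Q=U_\perp Z=Q^G+Q^E,\qquad Q^G=U_\perp\mathcal Y^GS,\qquad Q^E=U_\perp\mathcal ES .$$
Lemma A.2 gives $\|Q^E\|_\diamond=O_P(\tau)$.

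Fix $\epsilon>0$. For some constant $K$ and all large $m$, there is an event of probability at least $1-\epsilon$ on which this bound, Lemma A.1 and Lemma A.2(i) all hold, with $K$ as the constant in each $O_P$ term. We call it the *good event*. The rest of this appendix is deterministic on that event, for large $m$, with constants depending on $K$.

On the good event, $\|S\|\le C$ and $\mathbb V_0'S\mathbb V_0\succeq cI$. Splitting $\mathcal Y$ into $\mathcal Y^F=\mathcal P\mathcal Y^F$ and the remainder gives, for any sequence $M$ and matrix $A$,

$$\|\langle M,\mathcal YA\rangle\|_F\le\begin{cases}C\|A\|\|M\|_\diamond&\text{always},\\ C\|A\|\|M\|_F&\text{if }\mathcal P_GM=M.\end{cases} \tag{A.2}$$

If $v$ is $\binom V0$ or $\binom b0$, then $vv'\preceq2(\mathbb V\mathbb V'+\mathbb V_0\mathbb V_0')\preceq CS_0$. Hence, for every $\mu>0$,

$$\|S_0(S_0+\mu I)^{-1}v-v\|\le C\mu\|(S_0+\mu I)^{-1}S_0^{1/2}\|\le C\mu^{1/2}. \tag{A.3}$$

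**Lemma A.3.** *On the good event there is a matrix $h$ with $\|h\|\le C$ and $Q^Gh=0$, such that $\langle\bar U'Zh,\bar U'Zh\rangle\succeq cTI$ whenever $d(\bar U,U)\le1/2$.*

*Proof.* Let $v=\binom b0$ and $h_\mu=(S_0+\mu I)^{-1}v$, with $\mu\in(0,1)$. By (A.3),
$$\|Sh_\mu-v\|\le C(\mu^{1/2}+\zeta/\mu).$$
Under Assumption 5(a), take
$$h=h_\mu-\mathbb V_0(\mathbb V_0'S\mathbb V_0)^{-1}\mathbb V_0'Sh_\mu .$$
Then $\mathbb V_0'Sh=0$, so $Q^Gh=0$. Since $\mathbb V_0'v=0$, the correction has norm at most $C\|Sh_\mu-v\|$. Otherwise Assumption 5(b) gives $Q^G=0$, and we take $h=h_\mu$.

In both cases $\|h\|\le C/\mu$. Since $\mathcal Y^Fv=UF\Theta$,
$$\|\bar U'Zh-\bar U'UF\Theta\|_F\le CT^{1/2}(\mu^{1/2}+\zeta/\mu)+C,$$
with $C$ independent of $\mu$. Also $\langle\bar U'UF\Theta,\bar U'UF\Theta\rangle\succeq3T/(4K)\,I$. Choose $\mu$ to be a sufficiently small constant, and then let $m$ be large. ∎

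For $d=d(\bar U,U)\le1/2$, put $U^*=U(\bar U'U)^{-1}$ and $\Psi=I-U^*\bar U'$. Since $\Psi U=0$, we have $Z=U^*\hat A+\Psi Q$. Whenever the inverse exists, this gives the exact identity

$$\mathcal R(W)=U^*+\Psi\xi(W),\qquad \xi(W)=\langle QW,\hat A\rangle\langle\hat AW,\hat A\rangle^{-1}. \tag{A.4}$$

Here $U_\perp\mathcal R(W)=\xi(W)$. Also $\bar U'\mathcal R(W)=I$, so all singular values of $\mathcal R(W)$ are at least one. Consequently

$$d(\mathcal R(W),U)\le\|\xi(W)\|_F,\qquad \|\Psi\xi(W)-\xi(W)\|_F\le2d\|\xi(W)\|_F . \tag{A.5}$$

**Lemma A.4.** *On the good event, let $\bar U$, $\Pi$ and $\lambda$ satisfy $d=d(\bar U,U)\le1/2$, $\|\Pi\|\le1$ and*
$$\|\Pi Q^E\|_\diamond+dT^{1/2}\le3K\lambda .$$
*Then $W=W(\Pi,\lambda)$ satisfies $\langle\hat AW,\hat A\rangle\succeq cTI$ and $\|\Pi\xi(W)\|_F\le C\lambda/T$. The constants do not depend on $\bar U$, $\Pi$ or $\lambda$.*

*Proof.* We have $\|\hat Q-Q\|_F\le d\|Z\|_F\le CdT^{1/2}$. Hence $\|\Pi(\hat Q-Q^G)\|_F\le C\lambda$.

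We first show that the weight retains the trends. For $h$ in Lemma A.3,
$$\|h'W^{-1}h\|\le\|h\|^2+\lambda^{-2}\|\Pi(\hat Q-Q^G)h\|^2\le C .$$
Thus $hh'\preceq CW$, and Lemma A.3 gives the first claim.

We next show that the weight suppresses the stationary factors. The singular values of the tall matrix $\Pi\hat QW$ have the form $s/(1+s^2/\lambda^2)\le\lambda/2$. As $\|W\|\le1$, it follows that $\|\Pi Q^GW\|\le C\lambda$. This tall matrix has rank at most $2h_{C_0}$, so $\|\Pi Q^GW\|_F\le C\lambda$ as well.

The sequence $\Pi Q^GW$ is fixed by $\mathcal P_G$, and $\hat A=\bar U'\mathcal YS$. The two bounds in (A.2) therefore give
$$\|\langle\Pi QW,\hat A\rangle\|_F\le C\|\Pi Q^GW\|_F+C\|\Pi Q^E\|_\diamond\le C\lambda .$$
Together with the first claim, this proves the second. ∎

## Appendix B. Proofs

**Proof of Theorem 1.** (i) Give the entries of $R_1-R_1^\circ$ independent $N(0,1/T)$ priors. The ball in the statement has prior probability tending to one. Reveal the factors and the other loadings. Under the posterior, the rows of $R_1$ are independent and Gaussian, with common covariance $(TI+\mathcal I)^{-1}$. Let $\psi_k$ be its eigenvalues.

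For any estimator, $\hat R_\perp$ is a projector of rank $p_1-h_{R_1}$ which is fixed given the data. Under the posterior, $\|\hat R_\perp R_1\|_F^2$ is therefore distributed as $\sum_k\psi_k\chi_k$, where the $\chi_k$ are independent noncentral chi-squared variables with $p_1-h_{R_1}$ degrees of freedom. Each is stochastically larger than its central version. Also $\sum_k\psi_k=(1+o_P(1))\operatorname{tr}\mathcal I^{-1}$. Hence, with probability tending to one uniformly over estimators,
$$\|\hat R_\perp R_1\|_F^2\ge(1-\epsilon/2)\,p_1\operatorname{tr}\mathcal I^{-1}.$$
Finally, $d^2(\hat R,R_1)\ge\|\hat R_\perp R_1\|_F^2/\|R_1\|^2$, and $\|R_1\|^2=p_1(1+o(1))$ on the ball.

For the other parts we use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the data are within $\eta$ in total variation, and their targets are more than $2\rho$ apart, then under one of them the error is at least $\rho$ with probability at least $(1-\eta)/2$.

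(ii) Let $u,w\in\mathbb R^{p_1}$ be orthonormal, and let $\delta=\nu/(60p_1T^{3/2})$. Draw $\alpha,\beta$ independently from $N(0,I_{p_2})$. For $j\in\{0,1\}$, set
$$R_1=p_1^{1/2}(u+j\delta w),\qquad R_0=p_1^{1/2}w,\qquad C_1=\alpha,\qquad C_0=\alpha+\beta .$$
Let $f,g\in\mathbb R^T$ be the paths of $F_{1,t}$ and $F_{0,t}$, and put $y=g+j\delta f$. Then
$$X_t=p_1^{1/2}\{(uf_t+wy_t)\alpha'+wg_t\beta'\}+E_t .$$

Let $\Upsilon=p_1(yy'-gg')$ if this matrix has norm at most $\nu/2$, and truncate it to zero otherwise. Given the factors, let the columns of $\mathbf E$ be i.i.d. $N(0,I+\Upsilon\otimes ww')$. Assumption 3 holds with $c_0=5$. Moreover, $\|C_1\|^2/p_2\to1$, $\|C_0\|^2/p_2\to2$ and $\theta^2\to1/2$ in probability. Both models thus belong to $\mathcal C_\nu$ with prior probability tending to one.

Condition on $(f,y,\alpha)$ and integrate out $\beta$. Without truncation, the columns of the stacked data are independent under either model, and column $k$ has law
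$$N\left(p_1^{1/2}\alpha_k(f\otimes u+y\otimes w),\ I+p_1yy'\otimes ww'\right).$$
Truncation never occurs for $j=0$. For $j=1$,
$$\mathbb E\|yy'-gg'\|\le2\delta T^{3/2}+\delta^2T^2\le3\delta T^{3/2},$$
so it has probability at most $1/10$.

The Kullback–Leibler divergence between the two laws of $(f,y)$ is $\delta^2\mathbb E\|f\|^2/2\to0$. The two mixture laws of the data are therefore within $1/10+o(1)$ in total variation. The targets are $\delta/(1+\delta^2)^{1/2}>2\delta/3$ apart, which proves the claim.

(iii) Choose a unit vector $a$ with $\|R_{1,\perp}R_0a\|\ge p_1^{1/2}/c_0$. Let $A=\delta ax'$, where $x$ is any unit vector. For small $\delta$, $d(R_1+R_0A,R_1)\ge c\delta$.

Write $C_1=C_0\Theta_0+C_{0,\perp}C_1$, where $\|\Theta_0\|\le c_0$. Replacing $R_1$ by $R_1+R_0A$ has the same effect on the data as the shifts
$$F_{0,t}\mapsto F_{0,t}+AF_{1,t}\Theta_0',\qquad E_t\mapsto E_t+R_0AF_{1,t}C_1'C_{0,\perp}.$$
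Given the trends, these are Gaussian mean shifts. The divergence between the laws of the data is thus at most $C\delta^2T^2(1+p\theta^2)$. Take $\delta$ to be a small multiple of $T^{-1}(1+\theta p^{1/2})^{-1}$, and apply Pinsker's inequality and the two-point bound. ∎

**Proof of Theorem 2.** Work on the good event, with $m$ large. Put $\lambda_j=2^{-j}$ and $d_j=d(\bar U_j,U)$. We show by induction that $d_jT^{1/2}\le K\lambda_j$. For $j=0$, this is Lemma A.1(iv).

Suppose that it holds for some $j\le j^*$. Then $d_j\le1/2$ and $\|Q^E\|_\diamond\le K\tau\le2K\lambda_j$. Lemma A.4 with $\Pi=I$, together with (A.5), gives
$$d_{j+1}\le C\lambda_j/T,$$
where $C$ does not depend on $j$. Hence $d_{j+1}T^{1/2}\le2CT^{-1/2}\lambda_{j+1}\le K\lambda_{j+1}$ for large $T$, which completes the induction.

At $j=j^*$, the display gives $d(\tilde U,U)\le C\tau/T$. The probability of the good event can be made arbitrarily close to one, so the theorem follows. ∎

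**Proof of Theorem 3.** The condition on $\nu$ implies $\nu p_1^{-1}T^{-1/2}=O(\zeta p^{-1/2})$. Thus $\tau\asymp p_2^{-1/2}=\sigma_I$, and Lemma A.2 gives

$$\|J\mathcal E(S-S_0)\|_\diamond=O_P(\zeta\sigma_J),\qquad\|J\mathcal ES\|_\diamond=O_P(\sigma_J). \tag{B.1}$$

Note that $\zeta/\iota^2\to0$. Put $H=\tilde U'U$. By Theorem 2, $d=d(\tilde U,U)=O_P(\tau/T)$, so $H'H\to I$ in probability. This proves the claims on $\check H=HM_R$.

Let $\xi_1=\xi(W(\Pi,\lambda))$ and $\xi_2=\xi(\hat h\hat h')$. Split $\xi_j=\xi_j^G+\xi_j^E$ according to $Q=Q^G+Q^E$. By (6) and (A.4), $\check U=p_1^{-1/2}\check R_1$ satisfies

$$\check U=U^*+\Pi\Psi\xi_1+(I-\Pi)\Psi\xi_2 . \tag{B.2}$$

Also $R_1^{\rm or}=p_1^{1/2}(U+\omega)M_R$, where
$$\omega=p^{-1/2}\sum_{t=1}^TE_tVF_t'\Big(\sum_{t=1}^TF_tF_t'\Big)^{-1}.$$
By (A.1), $\|J\omega\|_F=O_P(\sigma_J/T)$. It remains to bound $\check UH-U-\omega$.

*Step 1: the row weight.* We have $\|\hat Q-Q\|_F=O_P(\tau T^{-1/2})$. Together with Lemma A.2(iv) and (B.1), this gives

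$$\|\hat Q-Q^G\|_{\rm row}=O_P(\zeta\tau). \tag{B.3}$$

Since $\Pi^2\preceq\hat\Sigma/\lambda^2$ and $P_\perp Q^G=0$,
$$\|\Pi P_\perp\|\le\|P_\perp\hat Q\|_{\rm row}/\lambda=O_P(\zeta/\iota).$$
As $P$ has bounded rank, (B.1) now gives
$$\|\Pi Q^E\|_\diamond\le\|PQ^E\|_\diamond+\|\Pi P_\perp\|\|Q^E\|_\diamond=O_P(\tau p_1^{-1/2}+\tau\zeta/\iota)=o_P(\lambda).$$
Also $dT^{1/2}=o_P(\lambda)$. Lemma A.4 and (A.2) therefore yield

$$\|\Pi\xi_1\|_F=O_P(\lambda/T),\qquad\|\xi_1^E\|_F=O_P(\tau/T). \tag{B.4}$$

*Step 2: the leading term.* The estimator depends on $\hat V$ only through $\hat V\hat V'$, so we may assume $\|\hat V-V\|=O_P(T^{-1/2})$. Put $v=\binom V0$ and $h_0=(S_0+\iota I)^{-1}v$. Then $\|\hat h\|\le1/\iota$ and $\|S\hat h\|\le1$. The resolvent identity gives $\|\hat h-h_0\|=O_P(\zeta/\iota^2)$. Consider
$$S\hat h-v=(S-S_0)\hat h+S_0(\hat h-h_0)+(S_0h_0-v).$$
The last term is $\mathcal F$-measurable, has boundedly many columns, and is $O_P(\iota^{1/2})$ by (A.3). Lemma A.2(i)–(ii) and (B.1) give

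$$\|S\hat h-v\|=o_P(1),\qquad\|J\mathcal E(S\hat h-v)\|_\diamond=o_P(\sigma_J). \tag{B.5}$$

Write $\hat A\hat h=\tilde U'\mathcal YS\hat h=HF+\varrho$. Since $\mathcal Y^Fv=UF$, we have $\|\varrho\|_F=o_P(T^{1/2})$. Since $\mathcal P$ fixes $\mathcal Y^F$, $\mathcal Y^G$ and $F$,
$$\|\varrho-\mathcal P\varrho\|_F\le\|\mathcal Y^N\|\|S\hat h\|_F+\|\mathcal ES\hat h\|_F=o_P(1).$$
Hence $\|\langle M,\varrho\rangle\|_F\le o_P(1)\|M\|_\diamond$ uniformly in $M$. Also
$$\langle\hat A\hat h,\hat A\hat h\rangle=H\langle F,F\rangle H'+o_P(T).$$
Combining these facts with (B.5), applied to $JU_\perp$, gives

$$J\xi_2^E=JU_\perp\omega H^{-1}+o_P(\sigma_J/T) \tag{B.6}$$

in Frobenius norm. The periods $t\le\ell+1$ that enter $\omega$ are negligible by (A.1), because $\sum_{t\le\ell+1}\|F_t\|_F^2=o_P(T^2)$.

*Step 3: the stationary factors.* Let $\Lambda=(\hat\Sigma+\lambda^2I)^{-1/2}$. Then $\|\Lambda\|\le1/\lambda$ and $\|\Lambda\hat Q\|_{\rm row}\le1$. By (B.3), $\|\Lambda Q^G\|_{\rm row}=O_P(1)$. All columns of $\Lambda Q_t^G$ lie in one space of dimension at most $h_{R_0}$, so $\|\Lambda Q^G\|_F=O_P(1)$.

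The identity
$$U_\perp\mathcal Y^G=Q^G\mathbb V_0(\mathbb V_0'S\mathbb V_0)^{-1}\mathbb V_0'$$
and the bound $\|S\hat h\|\le1$ give $\|\Lambda Q^G\hat h\|_F=O_P(1)$ as well. Without $\Lambda$, both bounds follow from Lemma A.1(i). The second case of (A.2) now gives, for $j=1,2$,

$$\|\Lambda\xi_j^G\|_F+\|\xi_j^G\|_F=O_P(1/T). \tag{B.7}$$

Using (A.5), (B.4) and (B.6), we deduce

$$\|\Psi\xi_j-\xi_j\|_F=O_P(\tau/T^2),\qquad\|\Lambda\Psi\xi_j\|_F=O_P(1/(\iota T)). \tag{B.8}$$

*Step 4: part (i).* By (B.2) and (B.8),
$$\check U-U^*=\xi_2^E+\Pi\xi_1+(I-\Pi)\xi_2^G-\Pi\xi_2^E+o_P(\tau/T).$$
The second term is $O_P(\lambda/T)$ by (B.4). So is the third, by (B.7) and $I-\Pi=\lambda^2\Lambda^2$. The fourth has norm at most
$$\|P\xi_2^E\|_F+\|\Pi P_\perp\|\|\xi_2^E\|_F=o_P(\tau/T),$$
by (B.6). Since $\lambda=o(\tau)$ and $\|U'\omega\|_F=o_P(\tau/T)$, we conclude that
$$\|\check UH-U-\omega\|_F=o_P(\tau/T).$$
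Right multiplication by $p_1^{1/2}M_R$ proves (i).

*Step 5: part (ii).* Write the $i$-th coordinate vector as $x_0+x$, with $Px_0=x_0$ and $Px=0$. Since $\|x_0\|=P_{ii}^{1/2}=O(p_1^{-1/2})$, Step 4 gives $x_0'(\check UH-U-\omega)=o_P(p^{-1/2}/T)$.

For $x$, equation (B.2) gives
$$x'\check U=x'\xi_2^E+(x'\hat\Sigma\Lambda)\,\Lambda\Psi(\xi_1-\xi_2).$$
By (B.6), the first term is $x'\omega H^{-1}+o_P(p^{-1/2}/T)$.

To bound the second term, note that $x'Z=x'\mathcal ES$, so $\|x'Z\|_\diamond=O_P(p^{-1/2})$. Apply (A.2) and Lemma A.4 to the last iteration defining $\tilde U$. This gives $\|x'\tilde U\|=O_P(p^{-1/2}/T)$. As $\|\hat A\|_\diamond=O_P(T)$,
$$\|x'\hat Q\|_\diamond\le\|x'Z\|_\diamond+\|x'\tilde U\|\|\hat A\|_\diamond=O_P(p^{-1/2}).$$
Now $x'\hat\Sigma\Lambda=\langle x'\hat Q,\Lambda\hat Q\rangle$. Splitting the second argument and using (B.3),
$$\|x'\hat\Sigma\Lambda\|\le\|\mathcal Px'\hat Q\|_F\|\Lambda Q^G\|_F+\lambda^{-1}\|x'\hat Q\|_F\|\hat Q-Q^G\|_{\rm row}=O_P(p^{-1/2}\zeta/\iota).$$
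By (B.8), the second term is $O_P(p^{-1/2}T^{-1}\zeta/\iota^2)=o_P(p^{-1/2}/T)$. Adding the bounds for $x_0$ and $x$, and multiplying by $p_1^{1/2}M_R$, proves (ii).

*Step 6: part (iii).* By Step 4,
$$d(\check U,U)=\|U_\perp\omega\|_F+o_P(\tau/T).$$
Given $\mathcal F$, the rows of $\omega$ are i.i.d. $N(0,(p_1M_R\mathcal IM_R)^{-1})$. Since $M_R\to I$ and $p_1\to\infty$, the law of large numbers gives $\|U_\perp\omega\|_F^2/\operatorname{tr}\mathcal I^{-1}\to1$ in probability. The claim follows because $\operatorname{tr}\mathcal I^{-1}$ has exact order $\tau^2/T^2$. ∎

**Proof of the Corollary.** By Theorem 3(ii), it suffices to find the limit of
$$\left(\frac{\mathcal I}{p_2T^2}\right)^{-1}\sum_{t=1}^T\frac{F_{1,t}}{T^{1/2}}\ \frac{C_1'e_{i\cdot,t}}{(p_2T)^{1/2}} .$$
The matrix in parentheses converges to $\int_0^1B\Sigma_CB'\,ds$, jointly with the normalised trend.

Divide $[0,1]$ into $q$ equal intervals. In the sum, replace the normalised trend on each interval by its value at the left endpoint. For fixed $q$, independence and the assumed convergence give joint convergence to the corresponding Riemann sum for $\int_0^1B\,dB_i$.

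By Assumption 3(i), the conditional second moment of the replacement error is at most a constant times the squared modulus of continuity of the normalised trend at scale $1/q$. By Assumption 1(ii), this tends to zero in probability when first $m\to\infty$ and then $q\to\infty$. The Riemann sums converge in $L^2$ to the stochastic integral, which completes the proof. ∎
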